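# The Cost of Taking Turns: A Tight $\kappa^{3/2}$ Bound for Shared Round-Robin Fragment Schedules in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning (DL) with model fragmentation, a node with a slow link transmits only part of its model in each round. DivShare selects this part by shuffling anew in every round, and leaves other rules open. We show that the most natural alternatives are polynomially worse in the worst case.

We consider a fixed network of fast nodes and stragglers without link delays. Nodes take one exact gradient step per round at a constant learning rate. The local losses are $L$-smooth and $\mu$-strongly convex with a common minimizer, and $\kappa=L/\mu$.

Fresh shuffling reaches accuracy $\delta$ in $O(\kappa\log(1/\delta))$ rounds, and no schedule has a better worst-case rate. If the stragglers instead follow a shared round-robin order, the largest safe learning rate drops to $\Theta(1/(L\sqrt\kappa))$ and the number of rounds becomes $\Theta(\kappa^{3/2}\log(1/\delta))$. The same holds if the shared order is redrawn after each pass. Finally, every fixed periodic schedule, shared or not, needs $\Omega(\kappa^{1+\theta}\log(1/\delta))$ rounds on sufficiently large models, for some $\theta>0$. The exponent $\theta$ and the hidden constants depend only on the network and the schedule.

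## 1 Introduction

Decentralized learning (DL) trains a model by alternating local gradient steps with averaging among peers [5, 6]. Some peers are *communication stragglers*, whose links cannot carry a whole model in one round. DivShare, introduced by Biswas et al. [1], accommodates them by cutting models into fragments. After each local update, a node discards its send queue, refills it and shuffles it. A straggler therefore contributes a fresh random part of its model in every round.

This rule looks easy to improve. By chance, a straggler may send one fragment repeatedly while another waits. Sending the fragments in turn removes this waste at no cost in bandwidth. Biswas et al. note that other sending strategies are possible, and recent experiments favor equalizing the service that fragments receive [3]. The convergence analyses of DivShare and its successor [1, 2] do not say what such a change would do.

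We show that it can cause divergence. Consider one fast node and one straggler that train two parameters on the losses
$$f_1(x)=\tfrac1{20}(x[1]-3x[2])^2,\qquad f_2(x)=\tfrac1{34}(x[1]-4x[2])^2,$$
with learning rate $1$. Both losses are convex and $1$-smooth, and both are minimized at the origin. If the straggler tosses a coin to choose which parameter to send, the mean-square error stays bounded. If it alternates between the two, the models grow exponentially (Sec. 5). Each parameter is sent half of the time in both cases.

**Contributions.** We work with strongly convex losses that share a minimizer, one exact gradient step per round, a constant learning rate, at least one fast node, and no link delays. The network and the schedule are fixed while $\kappa$ grows.

1. We prove that a round-robin order shared by the stragglers needs $\Omega(\kappa^{3/2}\log(1/\delta))$ rounds, for every network size and fan-out. The same holds for shared sampling without replacement. Under a fan-out condition met by the 60-node setup of [1], it holds for every shared periodic schedule (Th. 2).
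2. We prove a matching upper bound for all schedules that weight the fragments equally on average (Th. 3). Fresh shuffling attains the rate of gradient descent (Th. 1), so the gap is exactly of order $\sqrt\kappa$.
3. We prove that every periodic schedule loses a power of $\kappa$ on sufficiently large models, even if each straggler follows its own pattern (Th. 4).

## 2 Background and preliminaries

### 2.1 Whole models and fragments

Suppose that all losses are convex and $L$-smooth with a common minimizer $x^*$. A gradient step of length at most $2/L$ cannot move a model away from $x^*$. Averaging whole models cannot increase the largest distance to $x^*$ either. Whole-model gossip is therefore stable under every schedule.

With fragments, a node can assemble its new model from the worst parts of several others, and this argument fails. We study losses with a common minimizer because any failure on them is due to fragmentation. It cannot be explained by stragglers' data receiving too little weight.

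### 2.2 System model

There are $n$ nodes, of which $n_f$ are *fast*, with $1\le n_f<n$. Node $1$ is fast. The $d$ parameters are partitioned into $m\ge2$ fixed, nonempty fragments.

A fast node sends every fragment in every round. A straggler sends fewer than $m$ fragments per round, and in some round it sends at least one with positive probability. As in the analysis of [1], a fragment that is sent reaches each other node independently with probability $q=J/(n-1)\in(0,1]$, where $J$ is the fan-out. It is aggregated without delay.

## 3 Sending schedules

### 3.1 The instability in a nutshell

This paragraph gives intuition only. Take two losses shaped like narrow valleys whose directions differ by a small angle $\varepsilon$. The models slide toward the minimizer at a relative speed of order $\eta(L\varepsilon^2+\mu)$, where $\eta$ is the learning rate. They also wobble across the valleys by about $\eta L\varepsilon$, in a way that depends on the past schedule. If the past predicts which fragment is sent next, the wobble is correlated with the next aggregation weights. This creates a drift of order $(\eta L)^2\varepsilon$ along the valleys, and the sign of $\varepsilon$ sets its direction. For $|\varepsilon|=\kappa^{-1/2}$, an outward drift prevails once $\eta L\gg\kappa^{-1/2}$.

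### 3.2 Problem formulation

**Updates.** Node $j$ has a loss $f_j$ and a model $x_{j,t}\in\mathbb R^d$. All nodes start at the same $x_0$. A superscript $b$ selects fragment $b$, and $x[l]$ denotes coordinate $l$. The update is
$$x^b_{i,t+1}=\sum_j W^b_t(i,j)\,\big(x_{j,t}-\eta\nabla f_j(x_{j,t})\big)^b. \tag{1}$$
Row $i$ of $W_t^b$ is uniform over $i$ and the nodes from which $i$ received fragment $b$.

**Schedules.** Let $S_t^b$ be the set of nodes that send fragment $b$ in round $t$. A *schedule* specifies these sets, independently of the routing. Rounds are grouped into epochs of length $T$, and the families $(S_t^b)$ of different epochs are independent and identically distributed. A schedule is *periodic* if it is deterministic. It is *shared* if all stragglers send the same fragments in each round.

For a straggling factor $f_s\ge2$ dividing $m$, we single out three schedules. In each of them, a straggler sends $m/f_s$ fragments per round.

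- *Fresh shuffling* ($T=1$): each straggler sends a uniformly random set of fragments. The sets may be shared or independent.
- *Round robin* ($T=f_s$): the stragglers go through the fragments in one fixed, shared order.
- *Epoch reshuffling* ($T=f_s$): they go through the fragments in a shared order that is drawn uniformly for each epoch.

**Mean weights.** Let $\bar W_t^b$ be the expectation of $W_t^b$ given the schedule, and put
$$\alpha(s)=\mathbb E\Big[\frac1{1+\mathrm{Bin}(s,q)}\Big]=\frac{1-(1-q)^{s+1}}{(s+1)q}.$$
This function is strictly decreasing. Row $i$ of $\bar W_t^b$ has diagonal entry $\alpha(|S_t^b\setminus\{i\}|)$, and its remaining mass is spread equally over $S_t^b\setminus\{i\}$. No entry exceeds the diagonal entry of its row, and the column of every sender is positive.

The stochastic matrix $\mathbb E[\bar W^b_{T-1}\cdots\bar W^b_0]$ thus has a positive first column. Its eigenvalue $1$ is simple, and its powers converge to $\mathbf 1\pi_T^b$ for a probability row vector $\pi^b_T$. Define
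$$\pi_t^b=\pi_{t+1}^b\bar W_t^b\quad(0\le t<T),\qquad \omega^b=\mathbb E\sum_{t=0}^{T-1}\pi_t^b .$$
Then $\mathbb E\pi_0^b=\pi_T^b$. The entry $\omega^b(j)$ measures the influence of node $j$ on fragment $b$ over an epoch.

A schedule is *fair* if $\omega^b$ does not depend on $b$. The common vector $\omega$ is then positive, since every node sometimes sends. The three schedules above are fair: the random ones by symmetry, and round robin by a shift in time.

## 4 Convergence analysis

**Notations.** The positive constants $c,C,\kappa_0$, and those hidden in $O(\cdot)$, depend only on the network and the schedule. They may change from line to line.

**Assumption 1 (Common minimizer).** Every $f_j$ is $L$-smooth and $\mu$-strongly convex, and all are minimized at the same point $x^*\neq x_0$.

We measure progress by
$$\mathcal E_t=\max_i\ \mathbb E\|x_{i,t}-x^*\|^2\,/\,\|x_0-x^*\|^2 .$$
The baseline follows from a standard convexity argument.

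**Theorem 1 (Fresh shuffling).** *Let $\varrho=\max\{|1-\eta\mu|,|1-\eta L|\}$. Under Assumption 1, fresh shuffling satisfies $\mathcal E_t\le C\varrho^{2t}$. There is also an instance on which every schedule has $\mathcal E_t\ge\frac12\varrho^{2t}$.*

The proof is in App. A.

*Remark 1.* The choice $\eta=2/(L+\mu)$ gives $\varrho=(\kappa-1)/(\kappa+1)$. The proof needs only that the aggregation matrices are independent of the past and have one positive mean for all coordinates and rounds. It therefore also covers the queue of recipient–fragment pairs used in [1], and partitions redrawn in every round.

**Definition.** A schedule is *$\theta$-fragile* if there are $c,C,\kappa_0$ with the following property. Whenever $\kappa=L/\mu\ge\kappa_0$, there are quadratic losses and a point $x_0$ that satisfy Assumption 1, do not depend on $\eta$, and are such that:

- (a) $\mathcal E_t$ grows exponentially for every $\eta\ge C/(L\kappa^\theta)$;
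- (b) $\mathcal E_t\ge c\,(1-C\kappa^{-1-\theta})^t$ for every $\eta>0$ and every $t$.

By (b), reaching $\mathcal E_t\le\delta$ for small $\delta$ takes $\Omega(\kappa^{1+\theta}\log(1/\delta))$ rounds, even if $\eta$ is tuned to the instance.

**Theorem 2 (Shared schedules).** *Let $d\ge3$. The following schedules are $\frac12$-fragile:*

1. *epoch reshuffling;*
2. *round robin;*
3. *every shared periodic schedule, provided that $J(n_f+1)\ge3(n-1)$.*

**Theorem 3 (Matching upper bound).** *For every fair schedule there are $c,C$ such that, under Assumption 1,*
$$0<\eta\le \frac{c}{L\sqrt\kappa}\quad\Longrightarrow\quad \mathcal E_t\le C(1-c\eta\mu)^t .$$

Th. 3 is proved in App. B, and Th. 2 in Apps. C and D.

*Remark 2.* For the fair schedules in Th. 2, the two theorems determine the order of the critical learning rate, $1/(L\sqrt\kappa)$, and of the number of rounds, $\kappa^{3/2}\log(1/\delta)$. The condition in item 3 holds whenever $J\ge6$ and at most half of the nodes straggle.

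*Remark 3.* In any single round, epoch reshuffling and shared fresh shuffling have the same distribution. The gap between them is caused entirely by dependence across rounds.

One might hope to repair round robin by staggering the stragglers or by designing a better pattern. No fixed periodic design recovers the rate of Th. 1.

**Theorem 4 (All periodic schedules).** *For every periodic schedule there are $\theta>0$ and $d_0$ such that the schedule is $\theta$-fragile whenever each fragment has at least $d_0$ parameters.*

The proof is in App. E. It needs no condition on $J$.

## 5 A worked example

We verify the example of Sec. 1, in which $n=m=2$ and $J=1$. A gradient step projects the fast node's model to a point $a(3,1)$, and the straggler's model to a point $a'(4,1)$. An aggregation followed by a gradient step multiplies $(a,a')^\top$ by
$$M_1=\begin{pmatrix}11/20&12/20\\13/34&1/2\end{pmatrix}\quad\text{or}\quad M_2=\begin{pmatrix}19/20&1/20\\13/34&1/2\end{pmatrix},$$
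according to whether the straggler sent parameter 1 or 2. The characteristic polynomial of $M_2M_1$ is
$$z^2-\tfrac{6943}{6800}z+\tfrac{961}{46240},$$
and its value at $z=1$ is $-57/231200$. The positive matrix $M_2M_1$ thus has an eigenvalue above $1$, so alternation diverges from every positive $x_0$. With a coin toss, inequality (2) below holds with $\varrho=1$, and the error stays bounded.

## 6 Related work

**Fragmented DL.** DivShare [1] has a nonconvex guarantee for independently routed fragments with delays. Mosaic Learning [2] retains the worst-case rate of epidemic learning [6] when all fragments use identically distributed gossip matrices. Partitioned gossip learning [4] and Stream Learning [3] study fragment scheduling experimentally. Their merges are weighted by age, so our theorems do not apply to them directly. Partial model averaging [7] and Streaming DiLoCo [8] cycle through fragments, but all workers synchronize the same fragment together. We know of no earlier lower bound that separates fair fragment schedules from fresh shuffling.

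**Biased sparsification.** The closest divergence example is due to Beznosikov et al. [9], who show that distributed Top-1 gradient descent can diverge on quadratics with a common minimizer. There, each node persistently favors one coordinate. The easy case $\omega^0\neq\omega^1$ in App. D is of the same nature. Our main case has no such bias.

**Cyclic and random orders.** Cyclic coordinate descent can be slower than its randomized version by a dimension-dependent factor [10]. Cyclic multi-block ADMM can diverge [11], while random permutations restore convergence in expectation on linear systems [12]. De Sa [13] gives examples in which reshuffling the data is worse than sampling it with replacement. In our setting, the order changes the exponent of $\kappa$, and random permutations do not restore it.

**Techniques.** The vectors $\pi_t^b$ are a version of absolute probability sequences [14]. App. B follows the usual descent-plus-consensus argument [15], and App. C uses the classical reduction of a multiple eigenvalue [16]. The invariant subspace in App. E is inspired by equivalence tests for probabilistic automata [17].

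## 7 Final remarks

In the setting studied here, no schedule improves on the worst-case rate obtained by flushing and shuffling the queue in every round. Every fixed periodic replacement loses a power of $\kappa$ on large models, and shared round robin loses exactly $\sqrt\kappa$.

**Scope.** These are worst-case results for large $\kappa$, and the divergence can be slow. The constants depend on the schedule, so periods that grow with $\kappa$ are not excluded. Our hard losses have different Hessians. Their gradients agree at the optimum, but they do not satisfy the global heterogeneity bound assumed in [1].

**Open questions.** We do not know whether $\theta=\frac12$ holds for all periodic schedules. Schedules that adapt to the models or to received messages are also outside our analysis.

## A Proof of Theorem 1

Throughout the appendices, $x^*=0$ and sums over $t$ run over one epoch.

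Let $z_{j,t}=x_{j,t}-\eta\nabla f_j(x_{j,t})$. The standard contraction bound for a gradient step gives $\|z_{j,t}\|\le\varrho\|x_{j,t}\|$. The matrix $W_t^b$ is independent of the $z_{j,t}$. Its mean $\widehat W$ is positive and does not depend on $b$ or $t$. By Jensen's inequality,
$$\mathbb E\|x^b_{i,t+1}\|^2\le\sum_j\widehat W(i,j)\,\mathbb E\|z^b_{j,t}\|^2 .$$
Sum over $b$, and average over $i$ with the stationary vector $\pi>0$ of $\widehat W$. This gives
$$\sum_i\pi(i)\,\mathbb E\|x_{i,t+1}\|^2\le\varrho^2\sum_j\pi(j)\,\mathbb E\|x_{j,t}\|^2, \tag{2}$$
and the upper bound follows.

For the lower bound, give every node the loss $\frac L2x[1]^2+\frac\mu2\sum_{l\ge2}x[l]^2$, and start at $(1,1,0,\dots,0)$. Under any schedule, all nodes keep the same model and run gradient descent. ∎

## B Proof of Theorem 3

Assume $\eta L\le1$, and condition on the models $x_j$ at the start of an epoch. Define $\bar x$ by $\bar x^b=\sum_j\pi^b_T(j)x_j^b$, and put
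$$D^2=\sum_l\big(\max_jx_j[l]-\min_jx_j[l]\big)^2,\quad G^2=\sum_j\|\nabla f_j(\bar x)\|^2,\quad Q=\sum_j\langle\nabla f_j(\bar x),\bar x\rangle .$$
Each term of $Q$ is nonnegative. Strong convexity and co-coercivity give $Q\ge\mu\|\bar x\|^2$ and $G^2\le LQ$. Let $B=D+\eta G$. A subscript $+$ denotes the end of the epoch.

Initially $\|x_j-\bar x\|\le D$. One round multiplies $\sum_j\|x_j-\bar x\|$ by at most a constant and adds $O(\eta G)$. Hence all models stay within $O(B)$ of $\bar x$ during the epoch, for every outcome. Unrolling (1), with the nodes stacked, gives
$$x_+^b=W_{T-1}^b\cdots W_0^b\,x^b-\eta\sum_tW^b_{T-1}\cdots W^b_t\big(\nabla f_j(\bar x)^b\big)_j+O(\eta LB). \tag{3}$$

**The average.** By (3) and fairness,
$$\mathbb E\bar x_+=\bar x-\eta\sum_j\omega(j)\nabla f_j(\bar x)+O(\eta LB).$$
Also $\|\bar x_+-\bar x\|=O(B)$. Let $\omega_0=\min_j\omega(j)$ and $\Lambda=1+\eta L\kappa$. Expanding the square and applying Young's inequality, we get
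$$\begin{aligned}\mathbb E\|\bar x_+\|^2&\le\|\bar x\|^2-2\omega_0\eta Q+C\eta LB\|\bar x\|+CB^2\\&\le\|\bar x\|^2-\omega_0\eta Q+C_1\Lambda(D^2+\eta^2G^2).\end{aligned} \tag{4}$$

**The disagreement.** Aggregation never increases the range of a coordinate over the nodes. With probability $q^{n-1}$, node 1 delivers that coordinate to everyone. It then has weight at least $1/n$ in each row, and the range shrinks by a factor $1-1/n$ or better. Since $D$ is a seminorm, (3) yields
$$(\mathbb ED_+^2)^{1/2}\le(1-q^{n-1}/n)^{1/2}D+C\eta G+C\eta LB .$$
When $\eta L$ is below a small constant, there is therefore a constant $s_0>0$ with
$$\mathbb ED_+^2\le(1-2s_0)D^2+C_2\eta^2G^2. \tag{5}$$

**Combining the two.** Let $V=\|\bar x\|^2+(C_1\Lambda/s_0)D^2$. From (4), (5) and $G^2\le LQ$,
$$\mathbb EV_+\le\|\bar x\|^2-(\omega_0-C_3\Lambda\eta L)\,\eta Q+(1-s_0)(C_1\Lambda/s_0)D^2 .$$
If $\eta L\le c/\sqrt\kappa$, then $\Lambda\eta L\le c+c^2$. For small $c$ we obtain $\mathbb EV_+\le(1-\omega_0\eta\mu/2)V$. Initially $V=\|x_0\|^2$, and within an epoch $\|x_{i,t}\|^2=O(V)$. ∎

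## C A family of hard instances

A *template* consists of:

- $k+1\geq2$ distinct coordinates, numbered $0,\dots,k$ and lying in fragments $b_0,\dots,b_k$;
- a number $\rho>0$;
- numbers $h_{jl}>0$ and $a_{jl}\in\mathbb R$, for each node $j$ and each $1\le l\le k$.

Let $u=(1,\rho,\dots,\rho^k)$. Define $v_l$ by $\langle v_l,x\rangle=x[l]-\rho x[l-1]$, so that $v_l\perp u$. Let $A_j=A_j(\varepsilon,\nu)$ be the symmetric matrix with
$$\langle x,A_jx\rangle=\sum_{l=1}^kh_{jl}\big(\langle v_l,x\rangle+\varepsilon a_{jl}x[0]\big)^2+\nu\|x\|^2 .$$
On the stacked space $\mathbb R^{n(k+1)}$, let $A$ apply $A_j$ at node $j$, and let $\mathcal W_t$ apply $\bar W_t^{b_l}$ to coordinate $l$. If $\eta\nabla f_j(x)=\tau A_jx$, then an epoch multiplies the expected state by
$$\Phi=\mathbb E\big[\mathcal W_{T-1}(I-\tau A)\cdots\mathcal W_0(I-\tau A)\big].$$
Write $Uy$ for the state in which every node holds $y$.

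**Lemma 5 (The slow mode).** *Near $(\tau,\varepsilon,\nu)=0$ there are an analytic scalar $\ell$, column vector $X$ and row vector $Y$ such that*
$$\Phi X=(1+\tau\ell)X,\qquad Y\Phi=(1+\tau\ell)Y,\qquad YUu=1 .$$
*At $\varepsilon=\nu=0$ we have $\ell=0$ and $X=Uu$. At $\tau=0$ we have $X=Uy$ with $y[0]=1$.*

*Proof.* Write $\Phi=\Phi_0-\tau\Phi_1$, where $\Phi_0$ is constant and $\Phi_1$ is polynomial in $(\tau,\varepsilon,\nu)$. Let $\Pi$ average coordinate $l$ over the nodes with weights $\pi_T^{b_l}$. Then $\Pi\Phi_0=\Pi$, $\Phi_0U=U$ and $\Pi U=I$. Moreover, $\Phi_0-I$ is invertible on $\ker\Pi$.

The matrix $M=\Pi\Phi_1(0)U$ satisfies
$$(My)[l]=\sum_j\omega^{b_l}(j)\,(A_j(0,0)y)[l].$$
It is tridiagonal, its entries next to the diagonal are negative, and $Mu=0$. By the Perron–Frobenius theorem, $0$ is an algebraically simple eigenvalue of $M$.

We seek $X=Uy+\tau z$ with $y[0]=1$ and $\Pi z=0$. After division by $\tau$, the eigenvalue equation becomes the square system
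$$(\Phi_0-I)z-\Phi_1X-\ell X=0 .$$
When $\varepsilon=\nu=0$, it is solved by $(y,z,\ell)=(u,0,0)$ for every $\tau$.

Let $(y',z',\ell')$ lie in the kernel of its linearization at the origin. Applying $\Pi$ gives $My'=-\ell'u$. Simplicity and $y'[0]=0$ force $\ell'=0$ and $y'=0$, and then $z'=0$. The analytic implicit function theorem now provides $\ell$ and $X$.

The transposed argument provides a left eigenvector $Y=\tilde y\Pi+\tau\tilde z$ with $\tilde yu=1$ and $\tilde zU=0$. Its base point is given by $\tilde yM=0$ and $\tilde z(\Phi_0-I)=\tilde y\Pi\Phi_1(0)$. Near the origin $YX$ is close to $1$, so the left and right eigenvalues agree. ∎

Define $\psi(\tau)=\partial_\varepsilon\ell(\tau,0,0)$.

**Lemma 6 (A criterion for fragility).** *Suppose that a template with $k+2\le d$ satisfies $|\psi(\tau)|\ge c\tau^r$ for some $r\ge1$ and all small $\tau>0$. Then the schedule is $\frac1{2r}$-fragile.*

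*Proof.* By Lemma 5, $\ell=\varepsilon\psi(\tau)+O(\varepsilon^2+|\nu|)$ uniformly near the origin. Take $\lambda=c_0L$ for a small constant $c_0$. Set $\nu=\mu/\lambda$ and $\varepsilon=\pm\sqrt\nu$, with the sign that $\psi$ has for small $\tau>0$.

On the template's coordinates, use the losses $\frac\lambda2\langle x,A_jx\rangle$ and start at $u$. On one further coordinate, give every node curvature $L$ and start at $1$. On all other coordinates, use curvature $\mu$ and start at $0$. Assumption 1 holds for small $c_0$ and large $\kappa$.

If $\eta>2/L$, the further coordinate gives both (a) and (b). Otherwise $\tau=\eta\lambda\le2c_0$ is small, and
$$\tau\ell\ge\tau\sqrt\nu\,\big(c\tau^r-C\sqrt\nu\big).$$
This is positive once $\tau$ exceeds a constant times $\nu^{1/(2r)}$. For smaller $\tau$ it is at least $-C'\nu^{1+1/(2r)}$. Recall that $\nu=1/(c_0\kappa)$.

After $s$ epochs, the expected state is $\Phi^sUu$, and $Y\Phi^sUu=(1+\tau\ell)^s$. Since $Y$ is bounded, Jensen's inequality gives $\mathcal E_{sT}\ge c(1+\tau\ell)^{2s}$. The norm of the state grows by at most a constant factor within an epoch, so $\mathcal E_t\ge c\,\mathcal E_{\lceil t/T\rceil T}$. Both (a) and (b) follow. ∎

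To compute $\psi$, put $X_0=X$ and $X_{t+1}=\mathcal W_t(I-\tau A)X_t$. A dot denotes $\partial_\varepsilon$ at $\varepsilon=\nu=0$, where $X_t=Uu$. Then $\dot X_0$ is deterministic, and
$$\begin{gathered}\dot X_{t+1}=\mathcal W_t\Big(\dot X_t-\tau\sum_l\gamma_{t,l}\otimes v_l\Big),\qquad \gamma_{t,l}(j)=h_{jl}\big(\langle v_l,\dot X_t(j)\rangle+a_{jl}\big),\\ \mathbb E\dot X_T=\dot X_0+\tau\psi(\tau)\,Uu .\end{gathered} \tag{6}$$
Here $\gamma\otimes v$ is the state in which node $j$ holds $\gamma(j)v$.

## D Proof of Theorem 2

We use templates with $k=1$ on two different fragments, which we call $0$ and $1$. Thus $u=(1,\rho)$ and $v=(-\rho,1)$, and we drop the index $l$ from $v,h,a,\gamma$. By Lemma 6, it suffices to find a template with $\psi(0)\ne0$ or $\psi'(0)\ne0$. **Suppose that there is none.**

### Step 1: orthogonality relations

Apply $\pi^b_{t+1}$ to coordinate $b\in\{0,1\}$ of (6), sum over $t$, and take expectations. This gives $\psi\,u[b]=-v[b]\,\mathbb E\sum_t\pi_t^b\gamma_t$, which extends to $\tau=0$ by continuity. Hence
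$$\psi=\rho\,\mathbb E\sum_t\pi_t^0\gamma_t,\qquad(\rho+\rho^{-1})\psi=\mathbb E\sum_t(\pi_t^0-\pi_t^1)\gamma_t . \tag{7}$$

At $\tau=0$ we have $\dot X_t=U\dot y$ with $\dot y[0]=0$, so $\gamma_t(j)=h_j(\dot y[1]+a_j)$. Take $h_j=1$ and $a=\omega^0-\omega^1$. Both $\omega^b$ have total mass $T$, so (7) gives
$$(\rho+\rho^{-1})\psi(0)=\|\omega^0-\omega^1\|^2 .$$
Therefore $\omega^0=\omega^1=:\omega$.

Let $g$ be the indicator vector of the stragglers minus the constant that makes $\omega g=0$. For arbitrary positive $\rho$ and $h$, take $a_j=g_j/h_j$. The first identity in (7) and $\psi(0)=0$ force $\dot y=0$ at $\tau=0$. We may thus write coordinate $b$ of $\dot X_t$ as $\tau v[b]\,\xi_t^b+O(\tau^2)$. By (6),
$$\xi^b_{t+1}=\bar W^b_t(\xi^b_t-g),\qquad\mathbb E\xi^b_T=\xi^b_0 . \tag{8}$$

Equation (8) does not involve $\rho$ or $h$, and it determines $\xi^b$ up to an additive constant. The terms of order $\tau$ in (7) give
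$$(\rho+\rho^{-1})\psi'(0)=\sum_jh_j\,\mathbb E\sum_t\big(\pi^0_t(j)-\pi^1_t(j)\big)\big(\rho^2\xi_t^0(j)+\xi_t^1(j)\big).$$
The additive constants contribute nothing, because $\omega^0=\omega^1$. The expression vanishes for all positive $\rho$ and $h$, so
$$\mathbb E\sum_t\big(\pi^0_t(j)-\pi^1_t(j)\big)\,\xi^b_t(j)=0\qquad\text{for all }j\text{ and }b\in\{0,1\}. \tag{9}$$

### Step 2: reduction to two scalar sequences

The schedule is shared. By symmetry, $\pi_t^b$ and $\xi_t^b$ are constant on the fast nodes and constant on the stragglers. Let $p_t^b$ be the total mass that $\pi^b_t$ gives to the stragglers. With $j$ any straggler, put
$$e_t^b=1-\xi^b_t(j)+\xi^b_t(1).$$

If the stragglers do not send fragment $b$, a fast row of $\bar W_t^b$ gives them total weight $0$, and a straggler's row gives them total weight $\beta_+=\alpha(n_f)$. If they send it, then $\bar W_t^b=\beta_-I+(1-\beta_-)\mathbf 1\mathbf 1^\top/n$, where
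$$0\le\beta_-<\alpha(n-1)\le\beta_+<1 .$$
Set $\beta_t^b=\beta_+$ in the first case and $\beta_t^b=\beta_-$ in the second. With
$$p^\circ=\frac{(1-\beta_-)(n-n_f)}{n(\beta_+-\beta_-)},$$
both cases give $p^b_t=\beta^b_tp^b_{t+1}+p^\circ(\beta_+-\beta^b_t)$.

Let $K=(1-\beta_+)p^\circ>0$, and define $r_t^b$ by $p_t^b=p^\circ-Kr_t^b$. The last recursion and (8) become
$$r^b_t=1+\beta^b_tr^b_{t+1},\qquad e^b_{t+1}=1+\beta^b_te^b_t . \tag{10}$$
The boundary values $r_T^b=\mathbb Er_0^b$ and $e_0^b=\mathbb Ee_T^b$ are deterministic, and they are positive by (10).

Put $R_t=r_t^0-r_t^1$. For each $j$, the difference $\pi^0_t(j)-\pi_t^1(j)$ is a fixed nonzero multiple of $R_t$. Thus $\omega^0=\omega^1$ and (9) imply, for $b\in\{0,1\}$,
$$\mathbb E\sum_tR_t=0,\qquad \mathbb E\sum_tR_t\,\xi^b_t(1)=0,\qquad\mathbb E\sum_tR_te^b_t=0. \tag{11}$$
These identities hold for every pair of fragments. We contradict them in each of the three cases.

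### Step 3: epoch reshuffling

By (10), $e_t^0$ is a combination of the products $\prod_{s\in I}\beta^0_s$ over the intervals $I$ of the epoch that end just before $t$, including the empty one. Likewise, $r_t^b$ is a combination of the products $\prod_{s\in I'}\beta^b_s$ over intervals $I'$ that start at $t$. All coefficients are deterministic and positive, and by symmetry they do not depend on $b$.

Each fragment is sent once per epoch, so
$$\prod_{s\in I}\beta_s^b=\beta_+^{|I|}\Big(1-\big(1-\tfrac{\beta_-}{\beta_+}\big)\mathbf 1\{b\text{ is sent in }I\}\Big).$$
Compare the contributions of a pair $(I,I')$ to $\mathbb E[e_t^0r_t^0]$ and to $\mathbb E[e_t^0r_t^1]$. They differ only through the probability that fragment $0$ is sent in $I$ and fragment $b$ is sent in $I'$, which has a positive coefficient. This probability is zero for $b=0$. For $b=1$ it is positive whenever both intervals are nonempty. Hence $\mathbb E\sum_tR_te_t^0<0$, contradicting (11).

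### Step 4: round robin

For a periodic schedule, all sequences are deterministic and $T$-periodic. By (10), $e_t^b$ and $r_t^b$ lie in $[e_-,e_+]$, where $e_\pm=1/(1-\beta_\pm)$.

Choose fragment $0$ to be one that is sent in round $T-1$. Then $e_0^0<e_+$ and $r^0_{T-1}<e_+$. For $0\le t\le T-2$,
$$e_+-e^0_{t+1}=\beta_+(e_+-e^0_t),\qquad e_+-r^0_t=\beta_+(e_+-r^0_{t+1}).$$
On $0,\dots,T-1$, the sequence $e^0$ is therefore strictly increasing and $r^0$ is strictly decreasing.

As fragment $1$ varies, $r^1$ runs through all nontrivial cyclic shifts of $r^0$. The last identity of (11) also holds for the trivial shift. Averaging it over the $T$ shifts gives $\sum_t(r_t^0-\bar r)e_t^0=0$, where $\bar r$ is the mean of $r^0$. By Chebyshev's sum inequality, this sum is strictly negative, a contradiction.

### Step 5: any shared periodic schedule

The hypothesis gives $\beta_+\le1/((n_f+1)q)\le1/3$. In some round the stragglers send some fragments but not all. We can thus choose two fragments with $\beta_t^0\ne\beta_t^1$ in $N\ge1$ rounds of the period. Put $D_t=e_t^0-e_t^1$ and $\Delta=e_+-e_->0$. Norms of sequences are Euclidean over one period.

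Consider the periodic sequence $Z_t=\pi_t^0\xi_t^0-\pi_t^1\xi_t^1$. By (8), $Z_{t+1}-Z_t=KR_t$. Summing $Z_{t+1}^2-Z_t^2$ over a period gives
$$\sum_tR_tZ_t=-\tfrac K2\|R\|^2 .$$
On the other hand, $\pi_t^b\xi_t^b=\xi_t^b(1)+p^\circ(1-e_t^b)+Kr_t^b(e_t^b-1)$. By (11),
$$\sum_tR_tZ_t=K\sum_tR_t\big(R_t(e_t^0-1)+r_t^1D_t\big).$$
Equate the two expressions and use $\sum_tR_tD_t=0$, which also follows from (11). We obtain
$$\sum_t\big(e_t^0-\tfrac12\big)R_t^2=-\sum_t\Big(r_t^1-\frac{e_++e_-}2\Big)R_tD_t .$$
Since $e_t^0\ge1$, the Cauchy–Schwarz inequality yields
$$\|R\|\le\Delta\|D\|. \tag{12}$$

In each of the $N$ rounds with $\beta^0_t\neq\beta^1_t$, we have $|D_{t+1}|\le\Delta$, and (10) gives
$$|R_t|\ge\beta_+e_--\beta_-e_+=\Delta(1-\beta_+-\beta_-).$$
In every other round, $|D_{t+1}|\le\beta_+|D_t|$. Therefore
$$\|R\|\ge\sqrt N\,\Delta(1-\beta_+-\beta_-),\qquad \|D\|^2\le \frac{N\Delta^2}{1-\beta_+^2}\le\tfrac98N\Delta^2 .$$
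Finally, $\Delta\le\frac32-(1+\beta_-)=\frac12-\beta_-$, so $1-\beta_+-\beta_-\ge\frac23-\beta_-\ge\frac43\Delta$. Substituting in (12) gives $\frac43\le\sqrt{9/8}$, which is false. ∎

## E Proof of Theorem 4

Let $T$ be the least period. Since $\psi$ is analytic, Lemma 6 applies as soon as one template has $\psi\not\equiv0$, and we can then take $d_0=k+2$. **Suppose that $\psi\equiv0$ for all templates of all sizes.**

Let $\mathcal X=\mathbb Z_T\times\{1,\dots,n\}$. Define a stochastic matrix $P^b$ on $\mathcal X$ by
$$P^b\big((t+1,i),(t,j)\big)=\bar W_t^b(i,j),$$
with all other entries zero. Every state leads to $(0,1)$. Hence the row vectors fixed by $P^b$ are the multiples of $\pi^b=(\pi_t^b(j))_{t,j}$. Let $I_j$ be the diagonal projection onto the states at node $j$.

### Step 1: an adjoint system

For an array $h$, put $H_l=\sum_jh_{jl}I_j$ and $H_0=H_{k+1}=0$. Consider row vectors $\phi_0,\dots,\phi_k$ on $\mathcal X$ satisfying
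$$\phi_l=\big[\phi_l-(\phi_l-\phi_{l-1})H_l+\rho^2(\phi_{l+1}-\phi_l)H_{l+1}\big]P^{b_l}. \tag{13}$$
Multiplying equation $l$ by $\rho^{2l}\mathbf 1$ and summing over $l$ gives an identity. One scalar equation with $l=0$ is therefore redundant, and we replace it by $\phi_0\mathbf 1=T$. The result is a square linear system whose coefficients are polynomial in $(\rho,h)$.

If $\rho=0$ and all $h_{jl}\in(0,1]$, this system has the unique solution
$$\phi_0=\pi^{b_0},\qquad\phi_l=\phi_{l-1}Q^{b_l}(H_l),\qquad Q^b(H)=HP^b\big(I-(I-H)P^b\big)^{-1}. \tag{14}$$
Its solution is thus a rational function of $(\rho,h)$ that is regular at these points.

We claim that, as rational functions,
$$(\phi_k-\phi_{k-1})I_j\mathbf 1=0\qquad\text{for every node }j. \tag{15}$$
Fix positive $(\rho,h)$ at which the system is nonsingular. It is then nonsingular at $(\rho,\tau h)$ for all but finitely many $\tau$. Take a small such $\tau>0$, and let $\phi$ be the solution at $(\rho,\tau h)$. Let $\varphi_t$ be the row vector with entry $\rho^l\phi_l(t,i)$ at node $i$ and coordinate $l$. With $A=A(0,0)$, equation (13) says exactly that
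$$\varphi_{t+1}(I-\tau A)\mathcal W_t=\varphi_t .$$

Choose the template in which $a_{jk}=1$ and all other entries of $a$ vanish. Let $F$ be the state equal to $\tau h_{jk}v_k$ at node $j$ and zero elsewhere. Since $\psi(\tau)=0$, equation (6) shows that $Z_t=(I-\tau A)\dot X_t-F$ is periodic, with
$$Z_{t+1}=(I-\tau A)\mathcal W_tZ_t-F .$$
Multiply by $\varphi_{t+1}$ and sum over a period. This gives
$$0=\sum_t\varphi_tF=\tau h_{jk}\,\rho^k\,(\phi_k-\phi_{k-1})I_j\mathbf 1 .$$
The left side of (15), evaluated at $(\rho,\tau h)$, is rational in $\tau$ and vanishes for infinitely many $\tau$. It therefore vanishes at $\tau=1$. This holds on a nonempty open set of $(\rho,h)$, which proves (15).

### Step 2: an invariant subspace

Fix $b_0$. Consider all vectors
$$\pi^{b_0}Q^{b_1}(H_1)\cdots Q^{b_k}(H_k),$$
with $k\ge0$, arbitrary fragments $b_1,\dots,b_k$, and $h_{jl}\in(0,1]$. Let $\mathcal D$ be the span of their pairwise differences. By (14) and (15), $wI_j\mathbf 1=0$ for every $w\in\mathcal D$ and every $j$.

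The space $\mathcal D$ is invariant under each $Q^b(H)$. In particular, it is invariant under $Q^b(I)=P^b$. It is also invariant under the derivative of $Q^b$ at $I$ along $I_j$, which equals $(I-P^b)I_jP^b$.

Elements of $\mathcal D$ have total mass zero, so $I-P^b$ is injective on $\mathcal D$ and maps it onto itself. It follows that $\mathcal D$ is invariant under $I_jP^b$.

For any nodes $j_0,\dots,j_s$, any fragments $c_1,\dots,c_s$ and any $w\in\mathcal D$, we conclude that $wI_{j_0}P^{c_1}I_{j_1}\cdots P^{c_s}I_{j_s}\mathbf 1=0$. Written out, this is
$$\sum_tw(t,j_0)\prod_{i=1}^s\bar W^{c_i}_{t-i}(j_{i-1},j_i)=0 . \tag{16}$$

### Step 3: a path identifies the phase

Fix $(t,j_0)\in\mathcal X$ and a phase $t'\ne t$. Consider the sets of triples
$$\{(i,j,b):j\in S^b_{t-i}\}\quad\text{and}\quad\{(i,j,b):j\in S^b_{t'-i}\},\qquad i\in\mathbb Z_T.$$
They have the same size, and they differ because $T$ is the least period. So some triple $(i,j,b)$ belongs to the first set only. Its node $j$ is a straggler.

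Build a path as follows. Step from $j_0$ to node $1$. Then, for each $t'\neq t$ in turn, take the corresponding triple and wait at node $1$ until the next step has index $i$ modulo $T$. Step to $j$ using fragment $b$, and return to node $1$.

Steps into node $1$ always have positive weight. The step to $j$ has positive weight from phase $t$ and zero weight from phase $t'$. The product in (16) is therefore nonzero for phase $t$ alone, so $w(t,j_0)=0$.

Hence $\mathcal D=\{0\}$. In particular, $\pi^{b_0}P^b=\pi^{b_0}$ for all $b$. Writing $\pi_t=\pi_t^{b_0}$, we have
$$\pi_{t+1}\bar W_t^b=\pi_t\qquad\text{for all }t\text{ and }b. \tag{17}$$

### Step 4: a straggler violates (17)

Fix a straggler $j$. Let $\pi$ be a probability vector with $\pi(j)\le\pi(1)$ and $\pi(1)>0$. Put $\pi'=\pi\bar W_t^b$ and $s=|S_t^b|$. We compare the ratio $\pi'(j)/\pi'(1)$ with $\pi(j)/\pi(1)$.

- If $j\notin S_t^b$, then $\pi'(j)=\alpha(s)\pi(j)$ and $\pi'(1)\ge\alpha(s-1)\pi(1)$. The ratio strictly decreases, or it stays at $0$.
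- If $j\in S_t^b$, then $\pi'(j)=\beta\pi(j)+\zeta$ and $\pi'(1)=\beta\pi(1)+\zeta$, with the same $\beta\ge0$ and $\zeta>0$. The new ratio is positive, at least the old one, and at most $1$.

Both cases preserve the inequality $\pi(j)\le\pi(1)$. Starting from the uniform vector and taking the limit over many periods shows that $\pi_t(j)\le\pi_t(1)$ for all $t$. Also $\pi_t(1)>0$, since every $\bar W_t^b$ has a positive first column.

In some round $t$, the straggler $j$ sends a fragment $b$ and omits a fragment $b'$. By the two cases above, $\pi_{t+1}\bar W_t^b$ and $\pi_{t+1}\bar W_t^{b'}$ have different ratios. This contradicts (17). ∎
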